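\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\One}{\mathds{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\title{Frozen first layers for high-dimensional classification problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

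\begin{document}
\maketitle

\begin{abstract}
In every dimension $d$, ReLU networks with $N$ neurons approximate classifiers with an $RBV^2$ decision boundary up to a misclassification error of $\mathcal{O}(N^{-1/2})$. We ask how much of this rate remains if the first layer is chosen before the classifier is known. For a random first layer, we prove a lower bound of order $N^{-100/(d-4)}$, even if the biases are trained and the other weights are unbounded. Kolmogorov widths suggest that no fixed first layer can improve on an exponent of order $1/d$. We show that this is false by constructing one with error $\mathcal{O}(N^{-c/\sqrt{d\log d}})$. The resulting networks have polynomially bounded weights and serve all tube compatible measures at once. They make some errors far from the decision boundary, and we prove that every fixed feature space with such a rate has to do so.
\end{abstract}

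\section{Introduction}

The success of neural networks (NNs) in high dimensions is often attributed to their ability to adapt their features to the target. The classical support for this view is due to Barron \cite{barron}. On the class that bears his name, shallow NNs with $N$ neurons reach the $L^2$ error $N^{-1/2}$, while no $N$ functions fixed in advance achieve a better rate than $N^{-1/d}$.

The positive half of this comparison carries over to classification \cite{caragea,source,pv}. Write $x=(x',x_d)$ for a point of the unit ball $B_1^d$, and let $h_f(x)=\One_{x_d\le f(x')}$ be the horizon function of some $f\in RBV^2(B_1^{d-1})$. Lerma-Pineda, Petersen, Frieder, and Lukasiewicz \cite[Theorem 4.3]{source} construct a NN $I_N$ with architecture $(d,N+2,2,1)$ and polynomially bounded weights such that
\begin{equation}\label{eq:source}
 \mu(\{x\in B_1^d: I_N(x)\neq h_f(x)\})\lesssim N^{-\alpha\frac{d+3}{2d}}
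\end{equation}
for every measure $\mu$ that is tube compatible with exponent $\alpha$. The first layer of $I_N$ is adapted to $f$. The second layer clips one linear combination of its neurons to $[0,1]$.

We study how far \eqref{eq:source} extends to a \emph{frozen} first layer, that is, one which does not depend on $f$. Barron's lower bound does not answer this question. A misclassified point costs the same however large the linear combination is there, so a good classifier need not come from a good $L^2$ approximation. It turns out that this changes the order of the exponent.

\subsection{Our contribution}

Let $\mathcal{B}_q$ be the ball of radius $q$ in $RBV^2(B_1^{d-1})$, let $\varrho$ be the ReLU, and set
\[
 H(z)\coloneqq\varrho(z)-\varrho(z-1),\qquad \gamma\coloneqq\sqrt{d\log d}.
\]
The remaining definitions are given in Section \ref{sec:NN}.

\paragraph*{A frozen layer with an exponent of order $1/\sqrt{d\log d}$:} Our first result uses the same type of network and the same error measure as \eqref{eq:source}.

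\begin{theorem}\label{thm:designed}
There is an absolute constant $C_0\ge2$ with the following property. Let $d\ge3$, $q\ge1$, and $N\ge(d+q)^{C_0\gamma}$. Then there are $(w_k,b_k)\in\mathbb{S}^{d-1}\times[-1,1]$, $k=1,\dots,N$, such that for every $f\in\mathcal{B}_q$ there are $c_0,\dots,c_N\in[-N,N]$ for which
\[
 I(x)=H\Big(c_0+\sum_{k=1}^Nc_k\varrho(w_k^\top x-b_k)\Big)
\]
satisfies
\[
 \mu(\{x\in B_1^d: I(x)\ne h_f(x)\})\le C_0\,d^2\,C_\mu\,N^{-\frac{\alpha}{C_0\sqrt{d\log d}}}
\]
for all $\alpha\in(0,1]$, all $C_\mu>0$, and all tube compatible measures $\mu$ with these parameters.
\end{theorem}

The theorem hides no dependence on $d$. For instance, if $\alpha$ is fixed and $q$, $C_\mu$, and the inverse error are polynomial in $d$, then $\exp(\mathcal{O}(\sqrt d\log^{3/2}d))$ frozen neurons suffice. The proof has four steps.
\begin{enumerate}
 \item We approximate $f$ by a trigonometric polynomial with few terms.
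 \item We approximate each term, outside a small set, using only frequencies with few non-zero digits. These frequencies do not depend on $f$.
 \item We translate the exceptional set, using a different translation at each height $x_d$. This confines the errors to $\mathcal{O}(d^2)$ thin tubes.
 \item We replace the fixed frequencies by fixed ReLU neurons.
\end{enumerate}
The tubes in the third step surround graphs of very irregular functions. We therefore use in an essential way that tube compatibility refers to all measurable functions.

\paragraph*{A lower bound for random layers:} In practice, a frozen layer is usually drawn at random. We show that such a layer does suffer from the full curse of dimensionality.

\begin{theorem}\label{thm:random}
Let $d\ge5$. There is $c_d>0$ such that for every $N\in\N$ some $f\in\mathcal{B}_1$ with $f(0)=0$ has the following property. Let $w_1,\dots,w_N$ be independent and uniform on $\mathbb{S}^{d-1}$, or standard Gaussian. With probability at least $1-1/N$, every function
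\begin{equation}\label{eq:g}
 g(x)=\ell(x)+\sum_{k=1}^Nc_k\varrho(w_k^\top x-b_k),\qquad \ell\text{ affine},\quad b_k,c_k\in\R,
\end{equation}
satisfies
\[
 \big|\{x\in B_1^d:\One_{g(x)\ge0}\ne h_f(x)\}\big|\ge c_d\,N^{-\frac{100}{d-4}}.
\]
\end{theorem}

Here $|\cdot|$ is the Lebesgue measure, whose restriction to $B_1^d$ is tube compatible with $\alpha=1$. We assume neither a margin nor a bound on the weights. Applied to $g-1/2$, the theorem also covers the networks $H\circ g$. The order $1/d$ of the exponent is sharp, see Remark \ref{rem:sharp}. Hence, for large $d$, a random layer needs width at least $N^{c\sqrt{d/\log d}}$ to match the layer of Theorem \ref{thm:designed} as $N\to\infty$, where $c>0$ is an absolute constant.

\paragraph*{A lower bound for errors that stay near the boundary:} The NN in \eqref{eq:source} errs only in a thin tube around the graph of $f$. If we insist on this property, then no choice of features helps.

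\begin{proposition}\label{prop:onetube}
Let $d\ge4$, $\delta>0$, and let $V$ be any $N$-dimensional space of real functions on $B_1^d$. Assume that for every $f\in\mathcal{B}_1$ with $f(0)=0$ there is $g\in V$ such that $\One_{g(x)\ge0}=h_f(x)$ whenever $|x_d-f(x')|>\delta$. Then $\delta\gtrsim_d N^{-6/(d-3)}$.
\end{proposition}

We do not prove that the order $1/\sqrt{d\log d}$ is optimal among all frozen layers. We have also not optimized the constants $C_0$ and $100$, so the two theorems separate designed from random layers only when $d$ is large.

\subsection{Related work}

\paragraph*{Lower bounds for fixed features:} Siegel and Xu \cite{siegelxu} showed that the $L^2$ Kolmogorov widths of the ReLU variation ball in $n$ variables are at least of order $N^{-3/(2n)}$. Yehudai and Shamir \cite{ys} proved that random features need exponential width or exponential weights to approximate one neuron in the square loss. Kamath, Montasser, and Srebro \cite{kms} removed the condition on the weights. They also pointed out that extending their method to the 0-1 loss would settle a long-standing question in circuit complexity. For the Hinge loss, there are lower bounds under a norm constraint \cite{malach}. For exact classification, there is Forster's bound \cite{forster,forsteretal}, of which Proposition \ref{prop:onetube} is a short consequence. Recent separations in the distribution-free setting appear in \cite{barzilai,patel}.

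We are not aware of an earlier bound like Theorem \ref{thm:random} for the 0-1 loss with unrestricted weights. Its proof uses the fourth moment argument familiar from lacunary series \cite{rudin} and an argument in the spirit of the isolation lemma \cite{mvv}.

\paragraph*{Approximation outside a small set:} Alman and Williams \cite{aw} discovered that Walsh--Hadamard matrices agree in most entries with matrices of low rank, and Dvir and Liu \cite{dl} proved that Fourier matrices are not rigid either. Malykhin \cite{mal1,mal2} brought these ideas to approximation theory. He showed that the first $N$ harmonics can be approximated in measure from spaces of very low dimension, and in $L^p$, $p<1$, by $o(N)$ harmonics. The range $1\le p<2$ is treated in \cite{mal3,sinai}.

The mechanism behind our Lemma \ref{lem:digits}, concentration of a sum over digits followed by polynomial approximation, comes from this line of work. We need a version in which the space is spanned by very few \emph{harmonics}. Such a space is translation invariant, which allows us to handle all tube compatible measures. It is also spanned by ridge functions, which allows us to realize it by a single layer.

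\subsection{Structure of the paper}

Section \ref{sec:NN} fixes the notation. In Section \ref{sec:approx}, we approximate $RBV^2$ functions from a fixed space of trigonometric polynomials. Section \ref{sec:upper} contains the proof of Theorem \ref{thm:designed} and a consequence for learning. The two lower bounds are proved in Section \ref{sec:lower}.

\section{Neural networks and horizon functions}\label{sec:NN}

Throughout, $n\coloneqq d-1$, and $B_r^n$ is the closed ball of radius $r$ around $0\in\R^n$. We write $e_1,\dots,e_n$ for the standard basis, $\T^n=\R^n/\Z^n$, and $\ee(t)=\exp(2\pi\ii t)$.

\begin{definition}
A \emph{frozen layer} is a family $W=((w_k,b_k))_{k=1}^N$ in $\R^d\times\R$. For $B>0$, we denote by $\NN(W,B)$ the set of functions $x\mapsto H(c_0+\sum_{k=1}^Nc_k\varrho(w_k^\top x-b_k))$ with $|c_0|,\dots,|c_N|\le B$.
\end{definition}

These functions are ReLU NNs with architecture $(d,N,2,1)$ and values in $[0,1]$. We introduce $RBV^2$ through the integral representation of \cite[Lemma 2]{parhi}, see also \cite[Section 3.1]{source}.

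\begin{definition}
The space $RBV^2(B_1^n)$ consists of the functions $f=f_\nu+\ell$, where $\ell$ is affine, $\nu$ is a finite signed measure, and
\[
 f_\nu(x)\coloneqq\int_{\mathbb{S}^{n-1}\times[-1,1]}\varrho(w^\top x-b)\,d\nu(w,b).
\]
Its norm is $\|f\|_{RBV^2}\coloneqq\min\|\nu\|+|f(0)|+\sum_{i=1}^n|f(e_i)-f(0)|$, where the total variation $\|\nu\|$ is minimized over all such representations.
\end{definition}

If $f\in\mathcal{B}_q$ and $\nu$ is minimal, then evaluation at $0,e_1,\dots,e_n$ shows that the coefficients of $\ell$ are at most $q$ in modulus. For a unit vector $v$ and $\phi\in C^2([-1,1])$, Taylor's formula gives
\begin{equation}\label{eq:ridge}
 \|\phi(v^\top\cdot)\|_{RBV^2}\le2\|\phi''\|_\infty+(2n+1)\|\phi\|_\infty.
\end{equation}

\begin{definition}[\cite{caragea,source}]
For a measurable $\varphi:\R^n\to\R$, let $T_{\varphi,\delta}\coloneqq\{x\in\R^d:|x_d-\varphi(x')|\le\delta\}$. A finite Borel measure $\mu$ is \emph{tube compatible} with parameters $\alpha,C_\mu$ if $\mu(T_{\varphi,\delta})\le C_\mu\delta^\alpha$ for all measurable $\varphi$ and all $\delta\in(0,1]$, and if the same holds with any other coordinate in place of $x_d$.
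\end{definition}

We only consider horizon functions in the last coordinate. Taking $d$ permuted copies of a frozen layer covers the other coordinates.

\section{Approximation of \texorpdfstring{$RBV^2$}{RBV2} functions from a fixed space}\label{sec:approx}

In this section and the next, $C$ denotes absolute constants that may change from line to line. The \emph{spectrum} of a trigonometric polynomial is the set of its frequencies. Our goal is a list of approximants from a fixed space, almost all of which are accurate at any given point.

\begin{proposition}\label{prop:list}
Let $S\ge d\ge3$ be integers. There are $A\in[S,S^{C\gamma}]$, $R\in\N$, and a set $\Lambda\subset\Z^n\cap[-A,A]^n$ with $\#\Lambda\le A$ such that the following holds. If $\|\nu\|\le S$, then there are trigonometric polynomials $G_{-S},\dots,G_S$ on $\T^n$ with spectrum in $\Lambda$ and $\|G_s\|_\infty\le A$ such that, for every $x\in B_1^n$,
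\begin{equation}\label{eq:list}
 \big|G_s\big(x/(4R^2)\big)-f_\nu(x)\big|\le\frac1{4S}
\end{equation}
for all but at most $Cd^2$ indices $s$.
\end{proposition}

In particular, for any probability measure on $B_1^n$, some $G_s$ satisfies \eqref{eq:list} outside a set of mass $Cd^2/S$. This does not contradict the $L^2$ lower bounds, because $G_s$ may be very large on that set. We prepare the proof with two lemmas.

\subsection{Frequencies with few digits}

Expanding the coordinates of $\xi$ into a total of $T$ digits writes the phase of $\ee(\xi^\top x)$ as a sum of $T$ sawtooth functions. For most $x$, this sum has size about $\sqrt T$. A Taylor polynomial of the exponential of about that degree is then accurate, and each of its monomials involves few digits. The next proof carries this out with trigonometric polynomials in place of sawtooth functions.

\begin{lemma}\label{lem:digits}
Let $Q\ge n\ge2$ be integers. There are $A_0\in[Q,Q^{C\sqrt{n\log n}}]$ and $\Lambda\subset\Z^n\cap[-2Q^4,2Q^4]^n$ with $\#\Lambda\le A_0$ such that the following holds. For every $\xi\in\Z^n$ with $\|\xi\|_\infty\le Q$, there is a trigonometric polynomial $P_\xi$ with spectrum in $\Lambda$ such that $\|P_\xi\|_\infty\le A_0$ and
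\[
 \big|\{x\in\T^n:|P_\xi(x)-\ee(\xi^\top x)|>1/Q\}\big|\le1/Q.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: One digit.} Let $u_0$ be the $1$-periodic function with $u_0(t)=2\pi t$ on $(-1/2,1/2)$, and let $u$ be its Fej\'er mean of degree $n$. Then $u$ is real and odd, $|u|\le\pi$, and $|u'|\le Cn$ by Bernstein's inequality. Since $|\widehat{u_0}(k)|=1/|k|$ for $k\ne0$, Parseval's identity yields $\|u-u_0\|_{L^2(\T)}^2\le4/n$. Thus
\[
 \beta(t)\coloneqq|\ee(t)-\exp(\ii u(t))|
\]
is bounded by $2$, is $Cn$-Lipschitz, vanishes at $0$, and has mean at most $2/\sqrt n$.

Let $E_n(z)=\sum_{k=0}^nz^k/k!$, and define, for $z\in\mathbb{C}$,
\[
 F(z,t)\coloneqq E_n(\ii zu(t))+z\big(\ee(t)-E_n(\ii u(t))\big).
\]
This is a polynomial in $z$ with $F(0,t)=1$ and $F(1,t)=\ee(t)$. Its coefficients are trigonometric polynomials in $t$ of degree at most $n^2$. On the disc of radius $2\pi$, we have $|E_n-\exp|\le C/\sqrt n$. Moreover, $|\exp(\ii zu(t))|\ge\exp(-2\pi)$ for $|z|\le2$. It follows that
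\begin{equation}\label{eq:Flarge}
 |F(z,t)|\le|\exp(\ii zu(t))|\,\exp\big(C\beta(t)+C/\sqrt n\big)\qquad\text{for }|z|\le2.
\end{equation}
The definition of $F$ also gives
\begin{equation}\label{eq:Fsmall}
 |F(z,t)|\le1+C|z|\qquad\text{for }|z|\le1.
\end{equation}

\emph{Step 2: All digits.} Put $J=\lfloor\log Q/\log n\rfloor+1$ and $T=nJ\le2n\log Q/\log n$. Write $\xi_i=\sum_{j=0}^{J-1}a_{ij}n^j$ with integers $|a_{ij}|<n$, and let $t_{ij}(x)=a_{ij}n^jx_i$. We define the functions $p_k$ by
\[
 \Phi(z,x)\coloneqq\prod_{i,j}F(z,t_{ij}(x))=\sum_{k\ge0}p_k(x)z^k.
\]
Then $\Phi(1,x)=\ee(\xi^\top x)$. With an absolute constant $C_1\ge1$ to be chosen, we set
\[
 P_\xi\coloneqq\sum_{k=0}^Dp_k,\qquad D\coloneqq\Big\lceil C_1\big(\sqrt{T\log Q}+T/\sqrt n+\log Q\big)\Big\rceil.
\]

\emph{Step 3: Accuracy.} Let $x$ be uniform on $[0,1)^n$, and consider $U=\sum_{i,j}u(t_{ij}(x))$ and $V=\sum_{i,j}\beta(t_{ij}(x))$. Each $t_{ij}$ is either zero or uniform modulo one. Hence $\EE U=0$ and $\EE V\le2T/\sqrt n$.

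Write $x_i=\sum_{k=1}^Jx_{ik}n^{-k}+n^{-J}x_{i,J+1}$ with digits $x_{ik}$ and a remainder $x_{i,J+1}\in[0,1)$. These are at most $2T$ independent variables. A change of $x_{ik}$ alters $t_{ij}$ by an integer if $j\ge k$, and by at most $n^{j+2-k}$ if $j<k$. It therefore alters $U$ and $V$ by at most $C\sum_{j<k}\min\{1,n^{j+3-k}\}\le C$. By McDiarmid's inequality \cite{mcd}, each of $U,V$ deviates from its mean by more than $y$ with probability at most $2\exp(-y^2/(CT))$. Thus, with probability at least $1-1/Q$,
\[
 |U|+V\le C\big(\sqrt{T\log Q}+T/\sqrt n\big).
\]
For such $x$, Cauchy's estimate on the circle $|z|=2$ and \eqref{eq:Flarge} give
\[
 |\ee(\xi^\top x)-P_\xi(x)|\le\sum_{k>D}|p_k(x)|\le2^{-D}\exp\big(2|U|+CV+CT/\sqrt n\big)\le1/Q,
\]
provided that $C_1$ is large enough.

\emph{Step 4: Size.} Since $F(0,t)=1$, each term of $p_k$ involves at most $k$ pairs $(i,j)$. Hence the spectrum of $P_\xi$ lies in
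\[
 \Lambda\coloneqq\Big\{\sum_{i=1}^n\sum_{j=0}^{J-1}m_{ij}n^je_i:\ m_{ij}\in\Z,\ |m_{ij}|\le n^3,\ \text{at most $D$ of the $m_{ij}$ are non-zero}\Big\}.
\]
This set does not depend on $\xi$, and its elements have entries of modulus at most $2n^3n^{J-1}\le2Q^4$. Since $T/\sqrt n\le D$,
\[
 \#\Lambda\le(2n^3)^D\sum_{k\le D}\binom Tk\le(2n^3)^Dn^{D/2}(1+n^{-1/2})^T\le n^{CD}.
\]
Cauchy's estimate on $|z|=n^{-1/2}$ and \eqref{eq:Fsmall} give $\|P_\xi\|_\infty\le(D+1)n^{D/2}\exp(CT/\sqrt n)\le n^{CD}$. Finally, the bound on $T$ implies $D\log n\le C\sqrt{n\log n}\,\log Q$.
\end{proof}

\subsection{From single frequencies to \texorpdfstring{$RBV^2$}{RBV2} functions}

Exceptional sets accumulate when we add frequencies. We therefore need an approximation of $f_\nu$ with few terms, which the next lemma obtains by standard sampling. We use Jackson's theorem in the following form. An $L$-Lipschitz function on $[-1,1]$, extended by reflection to period $4$, is within $CL/R$ of a real trigonometric polynomial $\sum_{|j|\le R}a_j\ee(jt/4)$.

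\begin{lemma}\label{lem:sparse}
Let $R\ge n$ be an integer. There is a trigonometric polynomial $G$ on $\T^n$ with at most $3R^3$ frequencies, all in $[-R^3,R^3]^n$, such that
\[
 \sum_\xi|\widehat G(\xi)|\le C\|\nu\|R\qquad\text{and}\qquad\sup_{x\in B_1^n}\big|G\big(x/(4R^2)\big)-f_\nu(x)\big|\le C\|\nu\|/R.
\]
\end{lemma}

\begin{proof}
We may assume that $\|\nu\|=1$. Draw $R^2$ independent pairs $(w_k,b_k)$ from $|\nu|$, and let $s_k$ be the sign of $\nu$ at $(w_k,b_k)$. By symmetrization and the contraction principle \cite[Theorem 4.12]{lt}, with independent random signs $\varepsilon_k$,
\[
 \EE\sup_{x\in B_1^n}\Big|f_\nu(x)-\frac1{R^2}\sum_ks_k\varrho(w_k^\top x-b_k)\Big|\le\frac4{R^2}\EE\sup_{x\in B_1^n}\Big|\sum_k\varepsilon_k(w_k^\top x-b_k)\Big|\le\frac8R.
\]
Fix a sample with error at most $8/R$. Round each coordinate of $w_k$ towards zero to obtain $z_k/R^2$ with $z_k\in\Z^n$. This costs at most $\sqrt n/R^2\le1/R$. Now apply Jackson's theorem with degree $R$ to $t\mapsto\varrho(t-b_k)$, and substitute $t=z_k^\top x/R^2\in[-1,1]$. Each neuron becomes a combination of the functions $\ee(jz_k^\top x/(4R^2))$, $|j|\le R$, with coefficients bounded by $C$.
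\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:list}]
Let $R=S^{C_2}$ for a large absolute integer $C_2$, and let $Q=R^{10}$. Take $\Lambda$, $A_0$, and $P_\xi$ from Lemma \ref{lem:digits}, and $G$ from Lemma \ref{lem:sparse}. Define
\[
 \Delta(y)\coloneqq\max_{\xi:\,\widehat G(\xi)\ne0}|P_\xi(y)-\ee(\xi^\top y)|,\qquad y\in\T^n.
\]
Then $|\{\Delta>1/Q\}|\le3R^3/Q$, and $\Delta$ is $A_0^C$-Lipschitz for the maximum norm. So there is a grid $Y\subset\T^n$ with $\#Y\le A_0^{Cn}\le Q^{Cd^2}$ such that every $y$ has a neighbor $\tilde y\in Y$ with $|\Delta(y-z)-\Delta(\tilde y-z)|\le1/Q$ for all $z$.

Draw $z_{-S},\dots,z_S$ independently and uniformly from $\T^n$. For fixed $\tilde y\in Y$, the probability that $\Delta(\tilde y-z_s)>1/Q$ for at least $M$ indices $s$ is at most
\[
 \big((2S+1)\cdot3R^3/Q\big)^M\le Q^{-M/2}.
\]
We take $M=\lceil Cd^2\rceil$ and apply a union bound over $Y$. This gives a choice of the $z_s$ for which every $y\in\T^n$ satisfies $\Delta(y-z_s)\le2/Q$ for all but at most $M$ indices. Set
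\[
 G_s(y)\coloneqq\sum_\xi\widehat G(\xi)\,\ee(\xi^\top z_s)\,P_\xi(y-z_s).
\]
Translation preserves the spectrum, so the spectrum of $G_s$ lies in $\Lambda$. Moreover, $\|G_s\|_\infty\le CSRA_0$ and $|G_s(y)-G(y)|\le CSR\,\Delta(y-z_s)$. For all but $M$ indices, the left-hand side of \eqref{eq:list} is therefore at most $CSR/Q+CS/R$. This is at most $1/(4S)$ if $C_2$ is large. Finally, $A_0$, $2Q^4$, and $CSRA_0$ are all at most $S^{C\gamma}$.
\end{proof}

\section{Upper bounds for horizon functions}\label{sec:upper}

We now use a different member of the list in Proposition \ref{prop:list} at each height.

\begin{proof}[Proof of Theorem \ref{thm:designed}]
Let $S\ge\max\{d,q\}$ be an integer, and write $f=f_\nu+\ell$ with $\nu$ minimal. Take $A,R,\Lambda,G_s$ from Proposition \ref{prop:list}. The hat functions $\chi_s(t)=\varrho(1-|St-s|)$, $|s|\le S$, form a partition of unity on $[-1,1]$. We define
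\[
 g^*(x)\coloneqq\sum_{s=-S}^S\chi_s(x_d)\operatorname{Re}G_s\big(x'/(4R^2)\big)+\ell(x')-x_d.
\]

Call $s$ \emph{bad} for $x'\in B_1^n$ if \eqref{eq:list} fails at $x'$. For $1\le j\le Cd^2$, let $\varphi_j(x')=s/S$ if $s$ is the $j$-th smallest bad index for $x'$. Let $\varphi_j(x')=0$ if there is no such index or $x'\notin B_1^n$. These functions are Borel measurable. Extending $f$ by zero, we set
\[
 E\coloneqq T_{f,1/S}\cup\bigcup_jT_{\varphi_j,1/S}.
\]
Every tube compatible measure satisfies $\mu(E)\le Cd^2C_\mu S^{-\alpha}$. If $x\in B_1^d\setminus E$, then $\chi_s(x_d)=0$ for all $s$ that are bad for $x'$. Hence
\begin{equation}\label{eq:good}
 |g^*(x)-(f(x')-x_d)|\le\frac1{4S}\qquad\text{and}\qquad|f(x')-x_d|>\frac1S.
\end{equation}

It remains to realize $g^*$ with a frozen layer. Replace each $\chi_s$ by its Jackson polynomial of degree $\lceil A^C\rceil$. Since $\chi_s$ is $S$-Lipschitz and $|G_s|\le A$, this changes $g^*$ by at most $1/(8S)$ on $B_1^d$. The result is a linear combination of the functions $1$, $x_i+1=\varrho(x_i+1)$, $\cos(\omega^\top x)$, and $\sin(\omega^\top x)$, where
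\[
 \omega=2\pi\Big(\frac{\lambda}{4R^2},\frac j4\Big),\qquad\lambda\in\Lambda,\quad|j|\le\lceil A^C\rceil.
\]
The number of these functions, their coefficients, and $\|\omega\|_2$ are bounded by $A^C$.

For $\omega\ne0$, the sine and the cosine are $\|\omega\|_2$-Lipschitz functions of $w^\top x\in[-1,1]$, where $w=\omega/\|\omega\|_2$. We interpolate them piecewise linearly at $\lceil A^{C'}\rceil$ equispaced nodes. For a large absolute constant $C'$, the total additional error is at most $1/(8S)$. Each interpolant is a combination of the constant $1$ and the neurons $\varrho(w^\top x-b)$, where $b$ is a node, with coefficients bounded by $1+2\|\omega\|_2$.

We obtain a function $g$ with $|g-g^*|\le1/(4S)$ on $B_1^d$. If $C_0$ is large, then $2Sg$ is a combination of $1$ and at most $S^{C_0\gamma}$ neurons, with coefficients bounded by $S^{C_0\gamma}$. The neurons depend only on $d$ and $S$. By \eqref{eq:good}, at every $x\in B_1^d\setminus E$ we have $2Sg(x)\ge1$ if $h_f(x)=1$, and $g(x)<0$ otherwise. Thus $I\coloneqq H(2Sg)$ equals $h_f$ on $B_1^d\setminus E$.

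Given $N$, we choose $S=\lfloor N^{1/(C_0\gamma)}\rfloor$ and add neurons with coefficient zero until there are $N$. Then $S\ge\max\{d,q\}$ and $S\ge N^{1/(C_0\gamma)}/2$, so the bound on $\mu(E)$ proves the theorem.
\end{proof}

\subsection{Estimation bounds}

The improved exponent persists when the coefficients are learned from noiseless samples. We use the Hinge loss of \cite[Definition 4.4]{source}, which equals $2|I(x)-h_f(x)|$ when $I$ takes values in $[0,1]$.

\begin{corollary}
Let $d\ge3$, $q\ge1$, and $N=\lfloor\sqrt m\rfloor\ge(d+q)^{C_0\gamma}$, and let $W$ be the layer of Theorem \ref{thm:designed}. Let $f\in\mathcal{B}_q$, and let $\mu$ be a tube compatible probability measure on $B_1^d$. If $\widehat I$ minimizes the empirical Hinge risk over $\NN(W,N)$ on $m$ independent samples from $\mu$ labeled by $h_f$, then
\[
 \EE\,\mu\big(\{x:\One_{\widehat I(x)\ge1/2}\ne h_f(x)\}\big)\le C(1+d^2C_\mu)\,m^{-\frac{\alpha}{2C_0\sqrt{d\log d}}}.
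\]
\end{corollary}

\begin{proof}
Since $H$ is monotone, $\NN(W,N)$ has pseudo-dimension at most $N+1$. The expected maximal difference between the empirical and the true Hinge risk is therefore at most $C\sqrt{N/m}\le Cm^{-1/4}$, see \cite[Theorems 2.6.7 and 2.14.1]{vw}. The smallest Hinge risk in the class is at most twice the bound in Theorem \ref{thm:designed}. Finally, the Hinge loss dominates the 0-1 loss after thresholding.
\end{proof}

This minimization problem is not convex, and we make no claim about its computational cost.

\section{Lower bounds for horizon functions}\label{sec:lower}

From now on, the constants $c,C>0$ may depend on $d$, but on nothing else.

\subsection{Layers in general position}

The frequencies in Lemma \ref{lem:digits} satisfy many short linear relations. We show that a layer whose directions are far from satisfying any such relation cannot avoid the curse of dimensionality.

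\begin{definition}
Let $v_0\coloneqq(1,\dots,1)/\sqrt n$. Unit vectors $v_1,\dots,v_N\in\R^n$ are \emph{$\theta$-generic} if each of $v_0,\dots,v_N$ has distance at least $\theta$ from the span of any three or fewer of the others.
\end{definition}

\begin{theorem}\label{thm:generic}
Let $d\ge5$. There is $\theta_0=\theta_0(d)>0$ such that for every $\theta\in(0,\theta_0]$ some $f\in\mathcal{B}_1$ with $f(0)=0$ has the following property. If $w_k'\ne0$ and the vectors $v_k=w_k'/\|w_k'\|_2$, $k=1,\dots,N$, are $\theta$-generic, then every $g$ of the form \eqref{eq:g} satisfies
\[
 \big|\{x\in B_1^d:\One_{g(x)\ge0}\ne h_f(x)\}\big|\ge c\,\theta^{20}.
\]
\end{theorem}

The boundary $f$ will be a sine wave in direction $v_0$. On a horizontal slice through this wave, a good classifier changes sign periodically. We apply a difference operator that preserves this sign pattern and makes the neurons almost orthogonal. A fourth moment estimate then shows that the pattern must often fail. As the coefficients are unbounded, we run this estimate on small balls and find many balls on which it applies.

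We assume throughout that $\theta$ is small in terms of $d$, and we set
\[
 K\coloneqq\theta^{-4},\qquad\rho\coloneqq c_*\theta^2,\qquad r\coloneqq2n+6,
\]
where $c_*=c_*(d)>0$ is fixed in Lemma \ref{lem:regular}. The $v_k$ are $\theta$-separated, so $N\le(3/\theta)^n$. For functions on $\R^n$, define
\[
 L\phi(x)\coloneqq\sum_{i=1}^n\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}\phi\Big(x+\frac{je_i}{2K}\Big).
\]
This operator annihilates affine functions. For a unit vector $v$, it maps $\varrho(v^\top x-b)$ to $K^{-1}\psi_v(K(v^\top x-b))$, where
\[
 \psi_v(y)\coloneqq\sum_{i=1}^n\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}\varrho\Big(y+\frac{j\,v^\top e_i}2\Big).
\]
The function $\psi_v$ is bounded by $C$ and supported in $[-r/2,r/2]$. Its Fourier transform is $-\omega^{-2}\sum_i(2\sin(\omega\,v^\top e_i/4))^{2r}$. Hence $\psi_v$ is non-zero and orthogonal to all polynomials of degree less than $2r-2$. By compactness of the sphere, $\|\psi_v\|_{L^2(\R)}\ge c$.

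For the next two lemmas, fix $\theta$-generic vectors $v_k$ and real numbers $b_k$ and $c_k\ne0$. Put
\begin{gather*}
 \Psi_k(x)\coloneqq\psi_{v_k}\big(K(v_k^\top x-b_k)\big),\qquad G\coloneqq\sum_kc_k\Psi_k,\qquad\Pi_k\coloneqq\{x\in\R^n:v_k^\top x=b_k\},\\
 \sigma(x)\coloneqq\operatorname{sign}\sin\big(2\pi K(x_1+\dots+x_n)\big),\qquad Z\coloneqq\{x\in B_{1/2}^n:\sigma(x)G(x)\le0\}.
\end{gather*}
We call $x_0\in B^n_{7/16}$ \emph{regular} if there is an index $k^*$ with $\dist(x_0,\Pi_{k^*})\le2\rho$ such that $|c_k|\le|c_{k^*}|$ whenever $\dist(x_0,\Pi_k)\le6\rho$.

\begin{lemma}\label{lem:regular}
If $c_*$ is small enough and some $\Pi_k$ meets $B^n_{1/8}$, then the regular points have measure at least $c\rho$.
\end{lemma}

\begin{proof}
Hyperplanes that miss $B_1^n$ play no role, so we discard them. Order the others so that $|c_1|\ge|c_2|\ge\cdots$, and let $\Pi_j$ be the first one that meets $B^n_{1/8}$. Moving away from $\Pi_j$ along its normal, we find a point $o$ with $\|o\|_2=1/16$ and $1/16\le\dist(o,\Pi_j)\le3/16$. For $k<j$, we have $1/16\le\dist(o,\Pi_k)\le17/16$. Thus, for $k\le j$, we can write $\Pi_k=\{o+y:z_k^\top y=1\}$, where $z_k$ is parallel to $v_k$ and
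\[
 1/2\le\|z_k\|_2\le16,\qquad\|z_j\|_2\ge16/3,\qquad\|z_k-z_l\|_2\ge\theta/2\quad\text{for }k\ne l.
\]

Let $p(y)=\max_{k\le j}z_k^\top y$ and $\kappa=4000\rho$. Call $y$ \emph{ambiguous} if there are distinct $k,l\le j$ with $z_k^\top y=p(y)$ and $z_l^\top y\ge p(y)-\kappa\|y\|_2$. The ambiguous points form a cone, which we now show to be small.

Let $y\in B_1^n$ be ambiguous. Then $z_k$ and $z_l$ differ by at least $\theta/(2\sqrt n)$ in some coordinate $i$. With $h=4\sqrt n\,\kappa/\theta$, this gives
\[
 p(y+he_i)+p(y-he_i)-2p(y)\ge\frac{h\theta}{2\sqrt n}-\kappa=\kappa.
\]
Since $p$ is convex and $16$-Lipschitz, the left-hand side is non-negative for all $y$, and its integral over any line parallel to $e_i$ is at most $32h^2$. By Markov's inequality, the ambiguous points of $B_1^n$ have measure at most $Ch^2/\kappa\le Cc_*$, where $C$ does not depend on $c_*$.

The cone $\{y:z_j^\top y\ge\frac83\|y\|_2\}$ contains a circular cone of half-angle $\pi/3$. For small $c_*$, its non-ambiguous points therefore form a cone $\Gamma$ with $|\Gamma\cap B_1^n|\ge c$. On $\Gamma$, we have $\frac83\|y\|_2\le p(y)\le16\|y\|_2$. By homogeneity of $p$, the set
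\[
 X\coloneqq\{o+y:y\in\Gamma,\ 1-\rho\le p(y)\le1\}
\]
has measure at least $c\rho$.

Let $x_0=o+y\in X$. Then $1/32\le\|y\|_2\le3/8$, so $x_0\in B^n_{7/16}$. The index $k^*\le j$ that attains $p(y)$ satisfies $\dist(x_0,\Pi_{k^*})=(1-p(y))/\|z_{k^*}\|_2\le2\rho$. Every other $l\le j$ satisfies $\dist(x_0,\Pi_l)\ge\kappa\|y\|_2/16>6\rho$. Every $l>j$ satisfies $|c_l|\le|c_{k^*}|$. Hence $x_0$ is regular.
\end{proof}

\begin{lemma}\label{lem:local}
If $x_0$ is regular, then $|Z\cap(x_0+B^n_{6\rho})|\ge c\,\theta^4\rho^n$.
\end{lemma}

\begin{proof}
\emph{Step 1: A window.} Normalize $|c_{k^*}|=1$, and let $m(t)$ be the sum of $c_k^2$ over all $k$ with $\dist(x_0,\Pi_k)\le t\rho$. Then $1\le m(2)\le m(6)\le(3/\theta)^n$. Dividing $[2,6]$ into $n$ equal parts, we find $t\in[2,6-4/n]$ with
\[
 1\le M\coloneqq m(t+4/n)\le(3/\theta)\,m(t).
\]
Choose a smooth $\chi:\R^n\to[0,1]$ that equals one on $x_0+B^n_{(t+1/n)\rho}$, vanishes outside $x_0+B^n_{(t+2/n)\rho}$, and has derivatives of order $2r-2$ bounded by $C\rho^{-(2r-2)}$. Its support lies in $B^n_{1/2}$. Let $d\tau=\rho^{-n}\chi\,dx$.

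The function $\Psi_k$ is supported within distance $r/(2K)\le\rho/(2n)$ of $\Pi_k$. On the support of $\chi$, we may therefore restrict $G$ to the indices counted by $M$, all of which satisfy $|c_k|\le1$. Since $1/(\rho K)=\theta^2/c_*$,
\begin{equation}\label{eq:diag}
 \int\Psi_k^2\,d\tau\le C\theta^2\ \text{ for all }k,\qquad\int\Psi_k^2\,d\tau\ge c\theta^2\ \text{ if }\dist(x_0,\Pi_k)\le t\rho.
\end{equation}
For the lower bound, note that every hyperplane parallel to $\Pi_k$ and within $r/(2K)$ of it meets $\{\chi=1\}$ in a set containing a disc of radius $c\rho$.

\emph{Step 2: Cancellation.} Let $P$ be a product of at most three factors, taken with repetition from $\sigma$ and the $\Psi_l$ with $l\ne k$. We claim that
\begin{equation}\label{eq:cancel}
 \Big|\int\Psi_kP\,d\tau\Big|\le C\theta^{2r-2}.
\end{equation}
By genericity, there is a unit vector $y$ with $y^\top v_k\ge\theta$ that is orthogonal to the directions of all factors of $P$. On each line parallel to $y$, the function $P$ is constant and bounded by $C$. On the same line, $\Psi_k$ is supported in an interval of length at most $r/(\theta K)=r\theta^3$ and is orthogonal to the polynomials of degree less than $2r-2$. Subtracting a Taylor polynomial from $\chi$, we bound the integral of $\Psi_kP\chi$ over the line by $C\theta^3(\theta^3/\rho)^{2r-2}\le C\rho\,\theta^{2r-2}$. The lines that meet the support of $\chi$ have measure at most $C\rho^{n-1}$. This proves \eqref{eq:cancel}.

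\emph{Step 3: Moments.} Expand $G^2$, $G^4$, and $\sigma G$. By \eqref{eq:cancel}, the terms in which some index occurs exactly once contribute at most $CN^4\theta^{2r-2}\le C\theta^{10}$ to each integral. The other terms of $G^4$ sum to at most $3(\sum_kc_k^2\Psi_k^2)^2\le CM\sum_kc_k^2\Psi_k^2$. Together with \eqref{eq:diag}, this yields
\[
 \int G^2\,d\tau\ge c\theta^2m(t)-C\theta^{10}\ge c\theta^3M,\qquad\int G^4\,d\tau\le C\theta^2M^2,\qquad\Big|\int\sigma G\,d\tau\Big|\le C\theta^{10}.
\]
H\"older's inequality gives $\int|G|\,d\tau\ge(\int G^2d\tau)^{3/2}(\int G^4d\tau)^{-1/2}\ge c\theta^{7/2}M^{1/2}$. Applying it once more, we obtain
\[
 c\,\theta^{7/2}M^{1/2}\le\int(|G|-\sigma G)\,d\tau=2\int_Z|G|\,d\tau\le C\,\tau(Z)^{3/4}\theta^{1/2}M^{1/2}.
\]
Thus $\tau(Z)\ge c\theta^4$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
We first show that, for all choices of $b_k$ and $c_k$,
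\begin{equation}\label{eq:Z}
 |Z|\ge c\,\theta^6.
\end{equation}
Neurons with coefficient zero can be deleted. If no remaining $\Pi_k$ meets $B^n_{1/8}$, then $G$ vanishes on $B^n_{1/16}$, and \eqref{eq:Z} holds. Otherwise, we integrate the bound of Lemma \ref{lem:local} over the regular points. Fubini's theorem and Lemma \ref{lem:regular} give $C\rho^n|Z|\ge c\rho\cdot\theta^4\rho^n$, which is \eqref{eq:Z}.

Now let $f(x')=a\sin(2\pi K(x_1+\dots+x_n))$ with $a=cK^{-2}\le1/2$. By \eqref{eq:ridge}, we have $f\in\mathcal{B}_1$ if $c$ is small. Let $\varepsilon$ be the measure of the set misclassified by $g$, and let $\eta\in(0,1)$. There is a height $t\in(0,a\eta)$ at which the slice of this set has $n$-dimensional measure at most $\varepsilon/(a\eta)$.

The function $\tilde g\coloneqq g(\cdot,t)$ is an affine function plus a combination of neurons with directions $v_k$. Hence $G=KL\tilde g$ has the form considered above, with new coefficients and biases, and \eqref{eq:Z} applies to it.

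Let $E$ be the set of $x'\in B^n_{3/4}$ for which $(x',t)$ is misclassified or $|f(x')|\le a\eta$. Then $|E|\le\varepsilon/(a\eta)+C\eta$. On $B^n_{3/4}\setminus E$, we have $\tilde g\ge0$ where $\sigma=1$, and $\tilde g<0$ where $\sigma=-1$. Since $\sigma(x'+je_i/(2K))=(-1)^j\sigma(x')$,
\[
 \sigma(x')G(x')=K\sum_{i=1}^n\sum_{j=-r}^r\binom{2r}{r+j}(\sigma\tilde g)\Big(x'+\frac{je_i}{2K}\Big).
\]
Suppose that $x'\in B^n_{1/2}$ and that none of the shifted points lies in $E$. Then all terms are non-negative, and those with $\sigma=-1$ are positive, so $x'\notin Z$. Thus $Z$ is covered by $n(2r+1)$ translates of $E$, and
\[
 c\,\theta^6\le\frac{\varepsilon}{a\eta}+C\eta.
\]
Taking $\eta$ to be a small multiple of $\theta^6$ gives $\varepsilon\ge ca\theta^{12}\ge c\theta^{20}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
The vectors $v_k=w_k'/\|w_k'\|_2$ are independent and uniform on $\mathbb{S}^{n-1}$. A uniform unit vector lies within $\theta$ of a given subspace of dimension at most three with probability at most $C\theta^{n-3}$. By rotation invariance, the same bound holds for $v_0$ and the span of at most three of the random vectors. Hence the $v_k$ fail to be $\theta$-generic with probability at most $CN^4\theta^{n-3}$. For $\theta=cN^{-5/(n-3)}$ with a small $c\le\theta_0$, this is at most $1/N$. The claim follows from Theorem \ref{thm:generic}, since $n-3=d-4$.
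\end{proof}

\begin{remark}\label{rem:sharp}
If the $(w_k,b_k)$ are independent and uniform on $\mathbb{S}^{d-1}\times[-1,1]$, then with high probability they form a $C(\log N/N)^{1/d}$-net of this set. For $f\in\mathcal{B}_1$, the function $f(x')-x_d$ is a constant plus an integral of neurons against a measure of total variation at most $C$. Moving each neuron to the nearest point of the net changes this function by at most $C(\log N/N)^{1/d}$. The misclassified set then lies in a tube of that width. Thus random layers do attain an exponent of order $1/d$.
\end{remark}

\subsection{Errors confined to one tube}

We use the following form of Forster's bound \cite{forsteretal}. If $M\in\R^{p\times p}$ has no zero entries and spectral norm $\|M\|$, then every real matrix with the same entrywise signs has rank at least $p\min_{i,j}|M_{ij}|/\|M\|$.

\begin{proof}[Proof of Proposition \ref{prop:onetube}]
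Let $K\ge3$ be the least odd integer with $K^{n/2-1}>N+1$, so that $K\le CN^{2/(n-2)}$. For $\xi,y\in\{0,\dots,K-1\}^n$, let $M_{\xi y}=\cos(2\pi\xi^\top y/K)$. This matrix is the real part of a Fourier matrix, so $\|M\|\le K^{n/2}$. As $K$ is odd, $|M_{\xi y}|\ge\sin(\pi/(2K))\ge1/K$. Every matrix with the signs of $M$ therefore has rank at least $K^{n/2-1}>N+1$.

With $a=cK^{-2}$, define
\[
 f_\xi(x')\coloneqq a\big(\cos(4\pi\sqrt n\,\xi^\top x')-1\big),\qquad x^y\coloneqq\Big(\frac y{2K\sqrt n},-a\Big).
\]
For small $c$, we have $x^y\in B_1^d$, and $f_\xi\in\mathcal{B}_1$ by \eqref{eq:ridge}. Moreover, $f_\xi(0)=0$, and $f_\xi(x')-x_d=aM_{\xi y}$ at $x=x^y$.

Suppose that $\delta<a/K$. Then there are $g_\xi\in V$ such that $g_\xi(x^y)\ge0$ exactly when $M_{\xi y}>0$. After adding a small positive constant to all entries, the matrix $(g_\xi(x^y))_{\xi,y}$ has the signs of $M$ and rank at most $N+1$. This is a contradiction. Hence $\delta\ge cK^{-3}\ge cN^{-6/(d-3)}$.
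\end{proof}

\end{document}
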